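\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Capacity Achieving Probability Measures for Vector Channels with Saturating Receivers: Finite Discreteness in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical proofs that a peak power limited channel has a finitely discrete capacity achieving input probability measure (p.m.) work only in one dimension. This paper proves finite discreteness in every dimension for channels whose receiver branches saturate, at arbitrarily high levels, and have independent noises from a class that includes the Gaussian. The output may be continuous, the channel matrix is arbitrary, and the peak constraint is any compact semialgebraic set, such as a ball or a box. Under every optimal input the noiseless received signal takes finitely many values, and its law is unique if each branch has an unquantized range. For Gaussian noise the same holds under an average power constraint alone. In dimension two or more, the result fails if saturation is removed or if convex constraints with real-analytic boundary are allowed.
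\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} study of discrete optimal inputs begins with Smith \cite{Smith}. He showed that the scalar Gaussian channel under peak and average power constraints has a unique capacity achieving input probability measure (p.m.), and that it has finitely many mass points. Following \cite{ZPD}, we call such a p.m.\ \emph{finitely discrete}. Similar results were obtained for Rayleigh fading \cite{AFTS} and for a large family of additive noises \cite{Tch}. Zambianchi, Paolini and Dardari \cite{ZPD} then gave conditions on a general peak limited real scalar channel that cover both kinds of model. All these proofs use the fact that a nonconstant analytic function of one variable has isolated zeros.

For vector inputs that fact is unavailable, and the conclusion can fail. The optimal input of the isotropic Gaussian channel with a bounded norm is spread over circles \cite{SBD} or spheres \cite{RC}. For general vector Gaussian channels the support is known to be nowhere dense, of measure zero, and contained in a union of lower dimensional manifolds \cite{CHK,DGPS,EMM}. None of these properties excludes a curve.

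The paper \cite{ZPD} leaves uniqueness open, and it ends with the belief that finite discreteness is confined to real scalar channels. Taken literally, the belief has easy exceptions. Parallel scalar channels under a box constraint are one. Channels with finitely many outputs are another, since convexity provides some finitely discrete optimal input \cite{Wit,SDM,Khan}. The real question concerns coupled channels with continuous outputs: is there a natural class of them for which Smith's theorem holds in every dimension and at every signal-to-noise ratio?

In this paper we show that there is. The main example is the multiple-input multiple-output (MIMO) Gaussian channel with finite dynamic range,
\begin{equation}\label{eq:clip}
Y=\operatorname{clip}_B(HX+N),
\end{equation}
where $N$ is white and $\operatorname{clip}_B$ replaces each coordinate by the nearest point of $[-B,B]$. Let $H$ be injective and $0<B<\infty$. We prove that the optimal input is unique and finitely discrete under every compact semialgebraic peak constraint, and also under an average power constraint alone. Thus any amount of clipping turns both the circles of \cite{SBD} and the Gaussian input of \cite{Tel} into finite constellations. The theorem also allows non-injective and polynomial channel maps, many non-Gaussian noises, and partly quantized receivers. To our knowledge, it is the first finiteness theorem for coupled continuous-output channels that holds in all dimensions and at all signal-to-noise ratios.

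The proof excludes curves of maximizers by a transcendence argument. The closest precedent is Wang's use of Ax's theorem \cite{Ax} to show that a finite Gaussian mixture has finitely many critical points \cite{Wang} (see also \cite{Okuno}). There the equations are algebraic in finitely many exponentials. Here they contain integrals of the logarithm of the unknown output density, which need not satisfy any algebraic differential equation, so Ax's theorem does not apply. Saturation makes these integrals grow more slowly in the complex domain than the noise density does. We therefore treat \emph{all} entire functions of slower growth as coefficients. Over these coefficients we adapt Ax's method of invariant differential forms \cite{Ax,Ros}, in a form close to that of \cite{BCFN}, and we finish with a maximum principle on analytic sets. Growth has been used for Ax-type statements in one variable in \cite{HN}.

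The paper is organized as follows. Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:main} states the conditions and the results. Existence is treated in Section~\ref{sec:exist}, the structure of the marginal information density in Section~\ref{sec:struct}, finite discreteness in Section~\ref{sec:char}, and uniqueness in Section~\ref{sec:uniq}. Examples are given in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}. Appendices~\ref{app:man}--\ref{app:analytic} contain the deferred proofs, and Appendix~\ref{app:quoted} lists the quoted theorems.

\section{Notation and Preliminary Definitions}\label{sec:not}

The input $X$ takes values in a set $\Sset\subseteq\R^k$ and has p.m.\ $\mu$. The output $Y$ depends on $X$ through the noiseless signal $V=h(X)\in\R^n$. Given $V=v$, it has a density $p(y|v)$ with respect to a measure $\nu$ specified below. The output density, the marginal information density and the mutual information are
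\begin{align*}
p(y;\mu)&=\int p(y|h(x))\,\ud\mu(x),\\
i(v;\mu)&=\int p(y|v)\ln\frac{p(y|v)}{p(y;\mu)}\,\ud\nu(y),\\
I(\mu)&=\int i(h(x);\mu)\,\ud\mu(x).
\end{align*}
An input is \emph{optimal}, or capacity achieving, if it maximizes $I$ under the stated constraints.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. An entire function $u$ of one variable has \emph{order less than} $d$ if $\ln|u(z)|\le C(1+|z|^{d'})$ for some $d'<d$ and some $C$. The letter $C$ denotes constants that may change from line to line. We write $v$ for a real signal value, $w$ for a complex one, and $\partial_j$ for the partial derivative in the $j$th coordinate.

\section{Framework and Main Result}\label{sec:main}

We consider the memoryless channel
\begin{equation}\label{eq:model}
Y_j=g_j(V_j+N_j),\quad j=1,\dots,n,\qquad V=h(X),
\end{equation}
under the following conditions.

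\begin{enumerate}
\item \emph{Input.} The set $\Sset\subset\R^k$ is nonempty, compact and semialgebraic, and $h:\R^k\to\R^n$ is polynomial. There may also be finitely many average constraints $\E[c_l(X)]\le\Gamma_l$ with polynomial $c_l$. In that case some p.m.\ on $\Sset$ satisfies all of them strictly.

\item \emph{Noise.} The variables $X,N_1,\dots,N_n$ are independent, and $N_j$ has a density
\[
\varphi_j(z)=\exp(-a_jz^{d_j})\,u_j(z).
\]
Here $a_j>0$, $d_j\ge2$ is an even integer, and $u_j$ is an entire function of order less than $d_j$ that is positive on $\R$.

\item \emph{Receiver.} Each $g_j:\R\to\R$ is nondecreasing and not constant. It is constant near $-\infty$ and near $+\infty$, and it has finitely many maximal intervals of constancy.
\end{enumerate}

The finite endpoints of these intervals are the \emph{thresholds} of branch $j$. They divide the line into open \emph{cells}. A cell is \emph{flat} if $g_j$ is constant on it. Otherwise $g_j$ is strictly increasing on it, and the cell is \emph{resolved}. The two unbounded cells are flat.

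Observing $Y_j$ is equivalent to observing the cell of $V_j+N_j$ and, when that cell is resolved, the value of $V_j+N_j$. We may therefore take as output space $\Yset_j$ the disjoint union of the closures of the resolved cells and of one point for each flat cell. We give it Lebesgue measure on the former and counting measure on the latter, and call this measure $\nu_j$. The conditional density $p_j(y_j|v_j)$ equals $\varphi_j(y_j-v_j)$ on a resolved cell, and equals the probability of the cell at a flat one. Put $\Yset=\prod_j\Yset_j$ and $\nu=\bigotimes_j\nu_j$. Then $\Yset$ is compact, $\nu$ is finite, and $p(y|v)=\prod_jp_j(y_j|v_j)$ is positive, bounded and continuous on $\Yset\times\R^n$.

\begin{remark}
No restriction is placed on the dimensions, the noise level, the size of the thresholds, or the symmetry of the problem. The set $\Sset$ need not be convex or connected, and it may have empty interior.
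\end{remark}

\medskip
\begin{theorem}\label{th:main}
Under conditions 1--3 the following hold.
\begin{enumerate}
\item[(a)] An optimal input exists, and under every optimal input $h(X)$ takes only finitely many values.
\item[(b)] Some optimal input is finitely discrete. If $h$ is injective on $\Sset$, every optimal input is.
\item[(c)] If every branch has a resolved cell, all optimal inputs give the same law to $h(X)$. If in addition $h$ is injective on $\Sset$, the optimal input is unique.
\end{enumerate}
\end{theorem}

\medskip
For Gaussian noise the peak constraint can be omitted.

\medskip
\begin{corollary}\label{cor:avg}
Let $h(x)=Hx$ for a real matrix $H$, let the $N_j$ be independent nondegenerate centered Gaussians independent of $X$, and let condition 3 hold. Then (a)--(c) hold for $\Sset=\R^k$ under the single constraint $\E|X|^2\le\Gamma$, where $\Gamma>0$.
\end{corollary}

\medskip
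In one dimension the shape of the constraint is immaterial to Smith's argument. In higher dimensions even an analytic convex constraint can defeat the conclusion.

\medskip
\begin{theorem}\label{th:analytic}
Let $k=n\ge2$, let $h(x)=x$, and let conditions 2 and 3 hold. There is a compact strictly convex body $\Sset$ with real-analytic boundary for which an optimal input has no mass points and has support $\partial\Sset$. If every branch has a resolved cell, this is the only optimal input.
\end{theorem}

\medskip
Sections~\ref{sec:exist}--\ref{sec:uniq} prove Theorem~\ref{th:main}. Corollary~\ref{cor:avg} is proved in Section~\ref{sec:avg}, and Theorem~\ref{th:analytic} in Appendix~\ref{app:analytic}.

\section{Existence of a Capacity Achieving Input p.m.}\label{sec:exist}

This step is standard \cite{Smith,CHK,ZPD}. It is short here because $\Yset$ is compact.

\medskip
\begin{proposition}[Kuhn--Tucker conditions]\label{prop:KT}
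Under conditions 1--3 an optimal input exists. For every optimal $\mu$ there is a nonnegative linear combination $c$ of the costs $c_l$ such that
\[
\psi(x)=i(h(x);\mu)-c(x)
\]
attains its maximum over $\Sset$ at every point of the support of $\mu$.
\end{proposition}

\begin{IEEEproof}
For any $\mu$, the function $p(\cdot\,;\mu)$ is positive and continuous on $\Yset$, so its logarithm is bounded. We have
\begin{equation}\label{eq:I}
I(\mu)=-\int p(y;\mu)\ln p(y;\mu)\,\ud\nu+\iint p(y|h(x))\ln p(y|h(x))\,\ud\nu\,\ud\mu .
\end{equation}
The first term is concave in $\mu$, and it is weakly continuous by bounded convergence. The second is the integral of a bounded continuous function against $\mu$. The feasible set is weakly compact, so a maximizer exists.

By the Lagrange multiplier theorem, an optimal $\mu$ maximizes $I(\mu)-\int c\,\ud\mu$ over all p.m.'s on $\Sset$, for a suitable $c$. The derivative of this functional from $\mu$ towards the point mass at $x$ is $\psi(x)-\int\psi\,\ud\mu$. Hence $\psi\le\int\psi\,\ud\mu$ on $\Sset$. By continuity, equality holds on the support of $\mu$.
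\end{IEEEproof}

\medskip
Conversely, without average constraints, $\mu$ is optimal whenever $i(h(x);\mu)\le I(\mu)$ on $\Sset$. This follows from $I(\mu')\le\int i(h(x);\mu)\,\ud\mu'$.

\section{Analytic Structure of $i(v;\mu)$}\label{sec:struct}

For $w\in\C^n$ put $\|w\|=\max_j|w_j|^{d_j}$. Let $\cR$ be the algebra of entire functions $f$ on $\C^n$ such that
\begin{equation}\label{eq:R}
\ln|f(w)|\le C\,(1+\|w\|^{\vartheta})\qquad\text{for some $C$ and some $0<\vartheta<1$.}
\end{equation}
It contains the polynomials. It is closed under translations, under the conjugation $f\mapsto\overline{f(\bar w)}$, and, by Cauchy's estimates, under partial derivatives. For Gaussian noise it consists of the entire functions of order less than two.

For each branch $j$ and each threshold $b$ of that branch, define
\begin{align*}
E_j&=\exp(-a_jv_j^{d_j}),&
A_{jb}&=\int_{-\infty}^{b-v_j}\varphi_j,\\
\ell_{jb}&=\ln\varphi_j(b-v_j),&
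G_{jb}&=\int_0^{b-v_j}\varphi_j\ln\varphi_j .
\end{align*}
These functions depend on $v_j$ only. They are real-analytic, and $E_j$ and $A_{jb}$ are entire. For each flat cell $s$, of any branch $j$, let $P_s(v)>0$ be the probability that $v_j+N_j$ falls in $s$. Each $P_s$ is an integer combination of $1$ and the $A_{jb}$.

In $a_jw_j^{d_j}-a_j(y-w_j)^{d_j}$ the leading powers of $w_j$ cancel. Hence
\begin{equation}\label{eq:e}
e_{jy}(w)=\varphi_j(y-w_j)/E_j(w)
\end{equation}
belongs to $\cR$, and \eqref{eq:R} holds uniformly for $y$ in a bounded set. With a prime denoting $\partial_j$, we have
\begin{equation}\label{eq:ode}
\frac{E_j'}{E_j}=-a_jd_jv_j^{d_j-1},\qquad
A_{jb}'=-e_{jb}E_j,\qquad
\ell_{jb}'=\frac{E_j'}{E_j}+\frac{e_{jb}'}{e_{jb}},\qquad
G_{jb}'=A_{jb}'\,\ell_{jb}.
\end{equation}

\begin{proposition}\label{prop:struct}
For every input $\mu$,
\begin{equation}\label{eq:struct}
i(\cdot\,;\mu)=\sum_sP_s\ln P_s+Q,
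\end{equation}
where $Q$ is a polynomial in the $E_j$, $A_{jb}$ and $G_{jb}$ with coefficients in $\cR$.
\end{proposition}

\begin{IEEEproof}
The integral $\int p(y|v)\ln p(y|v)\,\ud\nu$ is a sum over branches and cells. A flat cell $s$ contributes $P_s\ln P_s$. A resolved cell $(b,b')$ of branch $j$ contributes $G_{jb'}-G_{jb}$.

The integral $\int p(y|v)\ln p(y;\mu)\,\ud\nu$ is a sum over products of cells $s_1\times\dots\times s_n$. If $F$ is the set of $j$ for which $s_j$ is resolved, the corresponding term is
\[
\prod_{j\notin F}P_{s_j}\;\prod_{j\in F}E_j\;\int\prod_{j\in F}e_{jy_j}(v)\,\ln p(y;\mu)\prod_{j\in F}\ud y_j .
\]
The domain of integration is bounded, and so is $\ln p(y;\mu)$. By the uniform bound on \eqref{eq:e}, the integral belongs to $\cR$.
\end{IEEEproof}

\medskip
From now on the output density enters only through the coefficients of $Q$, of which we use nothing except that they lie in $\cR$.

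\section{Characterization of the Capacity Achieving Input p.m.}\label{sec:char}

We first show that infinitely many signal values would give an arc on which $i$ satisfies a strong stationarity condition. The terms $P_s\ln P_s$ then force every $P_s$ to be algebraic over a certain field along the arc. Finally we show that this is impossible.

\subsection{Derivations Along an Arc}

Let $\M$ be the field of fractions of the ring of complex-valued real-analytic functions on $(-1,1)$. A \emph{derivation} is a $\C$-linear map $\delta:\M\to\M$ that obeys Leibniz's rule. No continuity is required. The derivations form a vector space over $\M$ and are closed under commutators. One of them is $D=\ud/\ud t$, whose kernel is $\C$.

A \emph{form} is an $\M$-linear function of a derivation. For $z\in\M$ put $\ud z(\delta)=\delta z$. The exterior derivative of a form $\sigma$ is
\begin{equation}\label{eq:cartan}
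\ud\sigma(\delta_1,\delta_2)=\delta_1\sigma(\delta_2)-\delta_2\sigma(\delta_1)-\sigma([\delta_1,\delta_2]),
\end{equation}
and it obeys the usual rules.

Fix an \emph{arc}, that is, a real-analytic map $\gamma:(-1,1)\to\R^p$. When an analytic function $f$ on $\R^p$ appears as an element of $\M$, it stands for $f\circ\gamma$. The form
\[
\eps(f)=\ud f-\sum_j(\partial_jf)\,\ud\gamma_j
\]
measures how far a derivation is from obeying the chain rule for $f$. The map $f\mapsto\eps(f)$ is $\C$-linear and obeys Leibniz's rule. It vanishes on polynomials, and $\eps(f)(D)=0$ for every $f$. By the symmetry of second derivatives,
\begin{equation}\label{eq:deps}
\ud\eps(f)=\sum_j\ud\gamma_j\wedge\eps(\partial_jf).
\end{equation}

Call an algebra $\cA$ of entire functions on $\C^p$ \emph{stable} if it contains the polynomials and is closed under partial derivatives. A derivation $\delta$ is \emph{$\cA$-admissible} if $\eps(f)(\delta)=0$ for all $f\in\cA$. For stable $\cA$ the admissible derivations form an $\M$-vector space containing $D$. By \eqref{eq:cartan} and \eqref{eq:deps}, this space is closed under commutators.

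The next lemma identifies admissible derivations with the tangent directions of the smallest manifold through the arc that $\cA$ can define. It is proved in Appendix~\ref{app:man}.

\medskip
\begin{lemma}\label{lem:man}
Let $\cA$ be stable and closed under conjugation. Put
\[
T=\{\delta\gamma:\ \delta\text{ is $\cA$-admissible}\}\subseteq\M^p,\qquad m=\dim_\M T .
\]
For every $t_0$ outside a discrete set there is a germ $Z$ of an $m$-dimensional complex manifold at $\gamma(t_0)$, containing the arc near $t_0$, with the following properties.
\begin{enumerate}
\item[(i)] The set $Z\cap\R^p$ is a real manifold. It has tangent vector fields $\tau_1,\dots,\tau_m$, with coefficients in $\cA$, whose restrictions to the arc form a basis of $T$.
\item[(ii)] Let $\cA'\supseteq\cA$ be stable, and suppose that every $\cA$-admissible derivation is $\cA'$-admissible. Then every $f\in\cA'$ that vanishes on the arc vanishes on $Z$.
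\end{enumerate}
\end{lemma}

\subsection{From Infinitely Many Signal Values to an Arc}

Fix an optimal $\mu$. Write $i=i(\cdot\,;\mu)$, take $c$ and $\psi$ from Proposition~\ref{prop:KT}, and let $\Sset_0$ be the set of maximizers of $\psi$ on $\Sset$.

\medskip
\begin{proposition}\label{prop:arc}
If $h(\Sset_0)$ is infinite, there is a nonconstant arc $\gamma$ in $\R^n$ such that
\begin{equation}\label{eq:stat}
\eps(i)(\delta)=0\qquad\text{for every $\cR$-admissible }\delta .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The set $\Sset_0$ is compact and semianalytic, so it is a finite union of connected real-analytic manifolds. The map $h$ is nonconstant on one of them. Hence there is an arc $\chi$ in $\Sset_0$ for which $\gamma=h\circ\chi$ is not constant.

Let $\cA$ be the algebra generated by the coordinates of $\C^k$ and the functions $f\circ h$ with $f\in\cR$. It is stable and closed under conjugation. Apply Lemma~\ref{lem:man} to $\cA$ and $\chi$.

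Consider the finitely many polynomials that describe $\Sset$. Those that vanish identically on $\chi$ vanish on $Z$, by (ii) with $\cA'=\cA$. Choose $t_0$ so that the others are nonzero at $\chi(t_0)$. Then the real points of $Z$ near $\chi(t_0)$ have the same sign pattern as $\chi(t_0)$, so they lie in $\Sset$. Each $\chi(t)$ maximizes $\psi$ on $\Sset$. Therefore $\tau_l\psi$ vanishes on the arc for $t$ near $t_0$, and by analyticity for all $t$. By (i),
\begin{equation}\label{eq:crit}
\nabla\psi\cdot\delta\chi=0\qquad\text{for every $\cA$-admissible }\delta .
\end{equation}

Now let $\delta$ be $\cR$-admissible along $\gamma$. Every derivation obeys the chain rule for the polynomials $h$ and $c$. In particular $\delta$ obeys it for the generators of $\cA$, so it is $\cA$-admissible along $\chi$. Since $i\circ\gamma-c\circ\chi$ is constant,
\[
\eps(i)(\delta)=\delta(i\circ\gamma)-\nabla i\cdot\delta\gamma
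=\nabla c\cdot\delta\chi-\nabla(i\circ h)\cdot\delta\chi
=-\nabla\psi\cdot\delta\chi .
\]
This is zero by \eqref{eq:crit}.
\end{IEEEproof}

\subsection{Invariant Forms}

In the rest of this section $\gamma$ is an arc in $\R^n$, and $\cD$ is the space of $\cR$-admissible derivations. All forms are restricted to $\cD$. Define
\begin{align*}
\omega_j&=\eps(E_j)/E_j,&
\eta_{jb}&=\eps(A_{jb})-A_{jb}\,\omega_j,\\
\lambda_{jb}&=\eps(\ell_{jb}),&
\zeta_{jb}&=\eps(G_{jb})-G_{jb}\,\omega_j-A_{jb}\,\lambda_{jb},\\
\theta_s&=\eps(\ln P_s)-\eps(P_s)/P_s .
\end{align*}
All of them vanish at $D$.

The forms $\omega_j=\ud E_j/E_j+\ud(a_j\gamma_j^{d_j})$ and $\theta_s=\ud(\ln P_s)-\ud P_s/P_s$ are closed. Dropping indices, \eqref{eq:ode} gives
\[
\eps(\ell')=0,\qquad \eps(A')=A'\omega,\qquad \eps(G')=G'\omega+A'\lambda
\]
on $\cD$. Substituting these in \eqref{eq:deps}, we obtain
\begin{equation}\label{eq:MC}
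\ud\omega=\ud\theta=\ud\lambda=0,\qquad
\ud\eta=\omega\wedge\eta,\qquad
\ud\zeta=\omega\wedge\eps(G)+\lambda\wedge\eps(A).
\end{equation}
For instance, $\ud\eta=\ud\gamma_j\wedge A'\omega-\ud A\wedge\omega=\omega\wedge\eps(A)=\omega\wedge\eta$.

\medskip
\begin{lemma}\label{lem:const}
Let $\sigma=(\sigma_1,\dots,\sigma_q)$ be any list of the forms $\omega_j,\lambda_{jb},\eta_{jb},\zeta_{jb},\theta_s$. Then the subspace $\sigma(\cD)\subseteq\M^q$ is spanned by vectors of $\C^q$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:MC}, $\ud\sigma_l(D,\delta)=0$ for all $\delta\in\cD$. By \eqref{eq:cartan}, this says that $D\sigma(\delta)=\sigma([D,\delta])$. Hence $\sigma(\cD)$ is stable under coordinatewise differentiation.

Take its basis in reduced row echelon form. The derivative of a basis vector lies in $\sigma(\cD)$ and vanishes in every pivot position, so it is zero. The basis vectors are therefore constant.
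\end{IEEEproof}

\medskip
Let $K\subseteq\M$ be the field generated by the restrictions of $\cR$ to the arc. Let $L$ be the field of elements of $\M$ that are algebraic over $K(E_j,\ell_{jb}:\text{all }j,b)$. A derivation $\delta$ that vanishes on $K$ has $\delta\gamma=0$. It is admissible, and $\eps(f)(\delta)=\delta f$ for every $f$.

\subsection{Stationarity Makes the Cell Probabilities Algebraic}

\begin{proposition}\label{prop:alg}
If \eqref{eq:stat} holds, then $P_s\in L$ for every flat cell $s$.
\end{proposition}

\begin{IEEEproof}
Let $P=(P_s)_s$. Let $\Lambda$ be the lattice of integer vectors $r=(r_s)_s$ such that $\prod_sP_s^{r_s}\in L$.

\emph{Step 1: constant relations.} Suppose that a linear combination of the forms $\omega,\lambda,\eta,\zeta,\theta$ with complex coefficients vanishes on $\cD$. Let $\beta_s$ be the coefficient of $\theta_s$. We claim that $\beta$ lies in the complex span of $\Lambda$.

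Evaluate the relation at a derivation $\delta$ that vanishes on $L$. Then $\omega(\delta)=\lambda(\delta)=0$, $\eta(\delta)=\delta A$ and $\zeta(\delta)=\delta G$. We obtain
\[
\sum_s\beta_s\,\frac{\delta P_s}{P_s}=\delta z_0,
\]
where $z_0$ is a fixed complex linear combination of the $\ln P_s$, $A_{jb}$ and $G_{jb}$. Write $\beta=\sum_l\kappa_lr^{(l)}$ with integer vectors $r^{(l)}$ and complex numbers $\kappa_l$ that are linearly independent over $\mathbb{Q}$. Rosenlicht's lemma (Appendix~\ref{app:quoted}) shows that each product $\prod_sP_s^{r^{(l)}_s}$ lies in $L$. Thus $r^{(l)}\in\Lambda$, which proves the claim.

\emph{Step 2: use of stationarity.} Let $\alpha$ be a real vector orthogonal to $\Lambda$. Consider the vector whose $\theta$-coordinates are $\alpha$ and whose other coordinates are zero. By Step 1 it satisfies every constant relation among the forms. By Lemma~\ref{lem:const} the range of the forms is cut out by such relations. Hence some $\delta\in\cD$ has
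\[
\omega(\delta)=\lambda(\delta)=\eta(\delta)=\zeta(\delta)=0,\qquad\theta(\delta)=\alpha .
\]
At this $\delta$ the forms $\eps(E_j)$, $\eps(A_{jb})$ and $\eps(G_{jb})$ vanish. So do $\eps(P_s)$ and $\eps(Q)$, while $\eps(\ln P_s)(\delta)=\alpha_s$. Equations \eqref{eq:struct} and \eqref{eq:stat} give
\[
0=\eps(i)(\delta)=\sum_s\alpha_sP_s .
\]
Since $\alpha$ was arbitrary, $P$ lies in the $\M$-span of $\Lambda$.

\emph{Step 3: positivity.} Let the columns of the integer matrix $U$ be a basis of $\Lambda$, and let $\delta$ vanish on $L$. By Step 2, $\delta P=Uz$ for a vector $z$ with entries in $\M$. By the definition of $\Lambda$, the vector $(\delta P_s/P_s)_s$ is orthogonal to the columns of $U$. Therefore
\[
U^{\mathsf T}\operatorname{diag}(1/P_s)\,Uz=0 .
\]
The matrix $U^{\mathsf T}\operatorname{diag}(1/P_s)\,U$ is positive definite at every $t$, so it is invertible over $\M$. Hence $z=0$ and $\delta P=0$. An element killed by every derivation that vanishes on $L$ is algebraic over $L$, and so lies in $L$.
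\end{IEEEproof}

\medskip
The positive matrix in Step 3 is of the kind that gives uniqueness in Birch's theorem on log-linear models \cite{Birch}.

\subsection{The Cell Probabilities Cannot All Be Algebraic}

We need a lemma on growth, proved in Appendix~\ref{app:growth}. Say that an entire function $f$ of one variable is \emph{$d$-large} if there are $a>0$ and an open sector in which $|f(z)|\ge\exp(a|z|^d)$ for all large $|z|$.

\medskip
\begin{lemma}\label{lem:growth}
For $j=1,\dots,n$, let $f_j$ be $d_j$-large. Let $Q_j(w,\cdot)$ be a polynomial with coefficients in $\cR$ and leading coefficient $B_j(w)$. If $w^*$ solves the system
\[
Q_j\bigl(w,f_j(w_j)\bigr)=0,\qquad j=1,\dots,n,
\]
and $\prod_jB_j(w^*)\ne0$, then $w^*$ is an isolated solution in $\C^n$.
\end{lemma}

\medskip
Write $A_j$, $e_j$ and $\eta_j$ for $A_{jb}$, $e_{jb}$ and $\eta_{jb}$ at the lowest threshold $b$ of branch $j$. Thus $A_j$ is the probability of the lowest cell, and it is one of the $P_s$. As functions of $w_j$,
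\begin{equation}\label{eq:large}
E_j\quad\text{and}\quad(A_j-\kappa)/E_j\quad\text{are $d_j$-large, for every }\kappa\in\C .
\end{equation}
For $E_j$, use a narrow sector around $\arg w_j=\pi/d_j$. For the second function, use narrow sectors around the positive and the negative real axis. In both of them $1/E_j$ has the required growth and $\varphi_j$ decays rapidly. Integrating $\varphi_j$ along horizontal rays shows that $A_j\to0$ in the first sector and $A_j\to1$ in the second. At least one of these limits differs from $\kappa$.

\medskip
\begin{proposition}\label{prop:trans}
If $A_1,\dots,A_n\in L$, then $\gamma$ is constant.
\end{proposition}

\begin{IEEEproof}
Suppose that $\gamma$ is not constant. Let $T$ and $m$ be as in Lemma~\ref{lem:man} for $\cA=\cR$. Consider the list $\sigma$ of all the forms $\omega_j$, $\lambda_{jb}$ and $\eta_j$. Let $\mathfrak g$ be the complex space of constant vectors in $\sigma(\cD)$. By Lemma~\ref{lem:const} it spans $\sigma(\cD)$, so a constant relation that holds on $\mathfrak g$ holds on $\cD$. We denote the coordinates of $\xi\in\mathfrak g$ by $\omega_j(\xi)$, $\lambda_{jb}(\xi)$ and $\eta_j(\xi)$. Put
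\[
\mathfrak n=\{\eta(\xi):\ \xi\in\mathfrak g,\ \omega(\xi)=0,\ \lambda(\xi)=0\}\subseteq\C^n .
\]

\emph{Step 1: $\dim\mathfrak n\le m-1$.} Choose $\delta_1,\dots,\delta_q\in\cD$ at which $\omega$ and $\lambda$ vanish, and such that $\eta(\delta_1),\dots,\eta(\delta_q)$ is a basis of $\mathfrak n$. We show that $D\gamma,\delta_1\gamma,\dots,\delta_q\gamma\in T$ are linearly independent over $\M$.

Let $\delta=z_0D+\sum_lz_l\delta_l$ satisfy $\delta\gamma=0$. Since $\delta$ is admissible and $\omega(\delta)=\lambda(\delta)=0$, it kills $K$, the $E_j$ and the $\ell_{jb}$. Hence it kills $L$, and $\eta_j(\delta)=\delta A_j=0$ for all $j$. This gives $z_1=\dots=z_q=0$. Then $z_0=0$, because $D\gamma\ne0$.

\emph{Step 2: splitting of $\mathfrak n$.} Let $\xi,\xi'\in\mathfrak g$ be the values of $\sigma$ at $\delta,\delta'\in\cD$. Evaluate $\sigma$ at $[\delta',\delta]$ by \eqref{eq:cartan} and \eqref{eq:MC}. The $\omega$- and $\lambda$-coordinates are zero, and the $\eta$-coordinates show that
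\begin{equation}\label{eq:bracket}
\bigl(\omega_j(\xi)\eta_j(\xi')-\omega_j(\xi')\eta_j(\xi)\bigr)_{j=1}^n\in\mathfrak n .
\end{equation}

Write $j\sim l$ if $\omega_j=\omega_l$. Choose $\xi^0\in\mathfrak g$ outside finitely many proper subspaces, so that the numbers $\omega_j^0=\omega_j(\xi^0)$ satisfy
\[
\omega_j^0=\omega_l^0\iff j\sim l,\qquad\qquad\omega_j^0=0\iff\omega_j=0 .
\]
Take $\xi=\xi^0$ and $\omega(\xi')=\lambda(\xi')=0$ in \eqref{eq:bracket}. It follows that $\mathfrak n$ is invariant under $\operatorname{diag}(\omega_j^0)$. Hence $\mathfrak n$ is the direct sum of its subspaces $\mathfrak n_F$ of vectors supported in a single equivalence class $F$.

For each class $F$ on which $\omega_j\ne0$, choose $J_F\subseteq F$ such that the coordinates in $J_F$ form a basis of the dual of $\mathfrak n_F$. Let $J$ be the union of the sets $J_F$. By Step 1,
\begin{equation}\label{eq:J}
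|J|\le m-1 .
\end{equation}

\emph{Step 3: one function for each $j\notin J$.} We construct an entire function $f_j$ such that $\eps(f_j)=0$ on $\cD$. If $\omega_j=0$, take $f_j=E_j$.

Otherwise let $F$ be the class of $j$. There are complex numbers $\beta_l$, $l\in J_F$, such that $\tilde\eta=\eta_j+\sum_l\beta_l\eta_l$ vanishes on $\mathfrak n$. Apply $\tilde\eta$ to \eqref{eq:bracket} with $\xi=\xi^0$. Since $\omega_l=\omega_j$ for $l\in F$, we get
\[
\omega_j^0\,\tilde\eta(\xi')=\omega_j(\xi')\,\tilde\eta(\xi^0)\qquad\text{for all }\xi'\in\mathfrak g .
\]
Thus $\tilde\eta=-\kappa\,\omega_j$ on $\cD$, for a constant $\kappa$. With $\tilde A=A_j+\sum_l\beta_lA_l$, this reads $\eps(\tilde A)=(\tilde A-\kappa)\,\omega_j$. Hence
\begin{equation}\label{eq:fj}
f_j=\frac{A_j+\sum_{l\in J_F}\beta_lA_l-\kappa}{E_j}
\end{equation}
satisfies $\eps(f_j)=0$.

\emph{Step 4: extension from the arc to $Z$.} Let $\cR'$ be the algebra generated over $\cR$ by the $f_j$, $j\notin J$, and by the quotients $E_l/E_j$ with $l\sim j$. The form $\eps$ of each generator vanishes on $\cD$, so every $\delta\in\cD$ is $\cR'$-admissible. The algebra $\cR'$ is stable by \eqref{eq:ode}. Indeed, the partial derivatives of \eqref{eq:fj} that can be nonzero are
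\[
\partial_jf_j=-e_j+a_jd_jw_j^{d_j-1}f_j,\qquad
\partial_lf_j=-\beta_le_l\,E_l/E_j\quad(l\in J_F).
\]

Every derivation $\delta$ that vanishes on $K$ has $\delta f_j=\eps(f_j)(\delta)=0$. So $f_j$ is algebraic over $K$. Clearing denominators, we find a polynomial $Q_j(w,\cdot)$ over $\cR$ such that $Q_j(w,f_j(w))$ vanishes on the arc, while the leading coefficient $B_j$ does not vanish identically there. Choose $t_0$ in Lemma~\ref{lem:man} so that all the $B_j$ are nonzero at $w^*=\gamma(t_0)$. By Lemma~\ref{lem:man}(ii),
\begin{equation}\label{eq:onZ}
Q_j\bigl(w,f_j(w)\bigr)=0\qquad\text{on }Z,\quad j\notin J .
\end{equation}

\emph{Step 5: a slice.} Restrict to the affine subspace on which $w_l=w_l^*$ for all $l\in J$. By \eqref{eq:J}, it meets $Z$ in an analytic set of dimension at least one at $w^*$. So $w^*$ is not an isolated solution of \eqref{eq:onZ} in this subspace.

On the subspace each $f_j$ depends on $w_j$ alone, and it is $d_j$-large by \eqref{eq:large}. The coefficients of $Q_j$ still satisfy \eqref{eq:R}. This contradicts Lemma~\ref{lem:growth} in the variables $w_j$, $j\notin J$.
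\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}(a) and (b)}

Suppose that $h(\Sset_0)$ is infinite. Proposition~\ref{prop:arc} gives a nonconstant arc that satisfies \eqref{eq:stat}. Proposition~\ref{prop:alg} puts $A_1,\dots,A_n$ in $L$, which contradicts Proposition~\ref{prop:trans}. Hence $h(\Sset_0)$ is finite. The support of $\mu$ lies in $\Sset_0$, so (a) follows.

For each value $v$ of $h(X)$, consider the conditional mean of the cost vector $(c_l(X))_l$ given $h(X)=v$. It lies in the convex hull of the cost vectors of the compact set $\Sset\cap h^{-1}(v)$. By Carath\'eodory's theorem, the conditional law of $X$ can be replaced by a finitely discrete one with the same mean costs. This does not change the law of $h(X)$, so the new input is optimal. If $h$ is injective on $\Sset$, then $\mu$ itself is finitely discrete. This proves (b).

\section{Uniqueness}\label{sec:uniq}

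The following proposition gives Theorem~\ref{th:main}(c). It does not use semialgebraicity.

\medskip
\begin{proposition}\label{prop:uniq}
Let conditions 2 and 3 hold, and let every branch have a resolved cell. If two inputs maximize $I$ over a convex set of p.m.'s, and $V$ is bounded under both, then they give the same law to $V$.
\end{proposition}

\begin{IEEEproof}
The first term of \eqref{eq:I} is strictly concave in the output density, and the second is linear in $\mu$. Hence the two inputs have the same output density.

On a product of resolved cells, this density is the convolution of the law of $V$ with $\prod_j\varphi_j$. The convolution is real-analytic on $\R^n$, so the two convolutions agree everywhere. The characteristic function of $N$ is nonzero near the origin. The two characteristic functions of $V$ therefore agree near the origin. They are entire, so they coincide.
\end{IEEEproof}

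\section{Examples}\label{sec:ex}

\subsection{Peak Limited Gaussian MIMO Channels}

The channel \eqref{eq:clip} satisfies conditions 2 and 3, with $d_j=2$, constant $u_j$, and the resolved cell $(-B,B)$ in each branch. Theorem~\ref{th:main} applies to a total peak power constraint (a ball), to per-antenna constraints (a box), and to optical intensity constraints (a simplex or another polytope).

A complex channel with circular noise, whose in-phase and quadrature branches clip separately, is a real channel of twice the dimension. Products of discs are therefore covered, and so are the tori that describe constant envelope signaling. A nonlinear $h$ accounts for polynomial amplifier models.

\subsection{Average Power Alone: Proof of Corollary~\ref{cor:avg}}\label{sec:avg}

The set of p.m.'s with $\E|X|^2\le\Gamma$ is weakly compact, and $p(y|v)$ is bounded. The proof of Proposition~\ref{prop:KT} therefore applies. An optimal $\mu$ exists, and for any such $\mu$ there is $c_0\ge0$ such that every support point maximizes $i(Hx;\mu)-c_0|x|^2$ over $\R^k$. We show that $V=HX$ is bounded. Since $i$ is bounded, this is clear if $c_0>0$. Assume $c_0=0$.

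Let $v_j$ exceed the highest threshold of branch $j$, and let $P_+$ be the probability of the highest cell. Because the noise is Gaussian, $\partial_jp_j(y_j|v_j)<0$ at every other output $y_j$. These derivatives integrate to $-\partial_jP_+$. Differentiating $i$ gives
\begin{align*}
\partial_ji
&\ge\int_{y_j\ne+}|\partial_jp_j|\,\ln\frac{P_+}{p_j}\,\ud\nu_j-2\,(\partial_jP_+)\sup_y|\ln p(y;\mu)|\\
&\ge(\partial_jP_+)\Bigl[\min_{y_j\ne+}\ln\frac{P_+}{p_j(y_j|v_j)}-2\sup_y|\ln p(y;\mu)|\Bigr].
\end{align*}
The bracket tends to $+\infty$ with $v_j$. The lowest cell is treated in the same way. So there is $R_0$, independent of the other coordinates, such that
\begin{equation}\label{eq:sign}
v_j\,\partial_ji(v;\mu)>0\qquad\text{whenever }|v_j|>R_0 .
\end{equation}

Suppose that $i$ has an unbounded sequence of maximizers $v^{(q)}$ on the range of $H$. Pass to a subsequence along which the coordinates in a nonempty set $F$ tend to $\pm\infty$ and the others stay bounded. By linear algebra, there is a bounded sequence $\tilde v^{(q)}$ in the range of $H$ that agrees with $v^{(q)}$ outside $F$. For large $q$, \eqref{eq:sign} shows that $i$ has a positive derivative at $v^{(q)}$ in the direction $v^{(q)}-\tilde v^{(q)}$. This contradicts maximality. Hence $V$ is bounded.

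Projecting $X$ onto $(\ker H)^\perp$ preserves $V$ and does not increase the power. The projected input is bounded, so it is also optimal under the additional constraint of a large ball. Theorem~\ref{th:main} gives (a) and (b), and Proposition~\ref{prop:uniq} gives (c).

\subsection{Non-Gaussian Noise}

Suppose that each $N_j$ is a Gaussian variable plus an arbitrary bounded interference, with all these variables independent. Then $u_j$ is the Laplace transform of a compactly supported positive measure. It has order at most one, so condition 2 holds with $d_j=2$. Such densities are dense in $L^1$ among all probability densities on $\R$. Densities proportional to $e^{-q(z)}$, with $q$ a real polynomial of even positive degree and positive leading coefficient, also satisfy condition 2.

\subsection{Saturation Cannot Be Removed}

Take $k=n=2$, $H$ the identity, and $\Sset$ a disc centered at the origin. Without clipping, the unique optimal input $\mu_\infty$ is uniform in phase on finitely many circles \cite{SBD}, so its support is infinite. For every finite $B$, the optimal input $\mu_B$ of \eqref{eq:clip} is finitely discrete.

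The two facts are reconciled as follows. Let $I_B$ be the mutual information at clipping level $B$. Then $I_B\le I_\infty$, $I_B\to I_\infty$ pointwise, and $I_\infty$ is weakly continuous on the p.m.'s on $\Sset$. Since $I_\infty(\mu_B)\ge I_B(\mu_B)\ge I_B(\mu_\infty)$, every weak limit of $\mu_B$ as $B\to\infty$ maximizes $I_\infty$. Thus $\mu_B\to\mu_\infty$, and the number of mass points tends to infinity.

\section{Conclusion}\label{sec:concl}

Finite discreteness is not restricted to real scalar channels. It holds in every dimension when the receiver branches saturate, their noises are independent and satisfy condition 2, and the peak constraint is compact and semialgebraic. If the channel map is injective and every branch has a resolved cell, the optimal input is also unique. Part of the belief expressed in \cite{ZPD} does survive: by Theorem~\ref{th:analytic}, analyticity of the channel and of the constraint is not enough in dimension two or more.

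The proof gives no bound on the number of mass points. It does not cover noise that is correlated across branches. Nor does it decide the case of the unclipped Gaussian MIMO channel with a box or an ellipsoid, because there the integrals in Proposition~\ref{prop:struct} need not belong to $\cR$.

\appendices

\section{Proof of Lemma~\ref{lem:man}}\label{app:man}

The argument is a standard one for rings of functions closed under differentiation; compare \cite{Wilkie}. Let $\mathfrak a$ be the ideal of functions in $\cA$ that vanish on the arc. We first show that
\begin{equation}\label{eq:T}
T=\{z\in\M^p:\ \nabla f\cdot z=0\ \text{ for all }f\in\mathfrak a\}.
\end{equation}
If $\delta$ is admissible and $f\in\mathfrak a$, then $\nabla f\cdot\delta\gamma=\delta f=0$. Conversely, let $z$ belong to the right-hand side. The rule $f\circ\gamma\mapsto\nabla f\cdot z$ is then well defined for $f\in\cA$, and it is a derivation from the ring of these restrictions into $\M$. It extends to the field of fractions and then to $\M$. The extension $\delta$ is admissible and has $\delta\gamma=z$. This proves \eqref{eq:T}.

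The arc is real and $\cA$ is closed under conjugation. Hence $\mathfrak a$ is spanned by functions that are real on $\R^p$. By \eqref{eq:T}, we can choose such functions $f_1,\dots,f_{p-m}$ whose gradients form a basis of the $\M$-span of the gradients of $\mathfrak a$. Some maximal minor $\Delta$ of their Jacobian does not vanish identically on the arc. (If $m=p$, take no functions and $\Delta=1$.)

Take any $t_0$ with $\Delta(\gamma(t_0))\ne0$, and let $Z$ be the germ of $\{f_1=\dots=f_{p-m}=0\}$ at $\gamma(t_0)$. By the implicit function theorem, $Z$ and $Z\cap\R^p$ are manifolds of complex and real dimension $m$. Cramer's rule gives real vector fields $\tau_1,\dots,\tau_m$, with coefficients in $\cA$, that annihilate $f_1,\dots,f_{p-m}$ and are independent wherever $\Delta\ne0$. They form a frame of $Z$. By \eqref{eq:T}, their restrictions to the arc form a basis of $T$. This proves (i).

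Let $f\in\cA'$ vanish on the arc. For each $l$, choose an admissible $\delta$ with $\delta\gamma=\tau_l$ on the arc. Since $\delta$ is $\cA'$-admissible, $\tau_lf=\delta f=0$ on the arc. Also $\tau_lf\in\cA'$. By induction, all iterated derivatives of $f$ along the frame vanish at $\gamma(t_0)$. Hence the Taylor series of $f|_Z$ is zero, which proves (ii).

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

After a translation we may assume $w^*=0$. After narrowing the sectors, we may assume that $f_j$ has the required growth in an open sector $\Sigma_j$ with vertex $0$ and half-angle $\alpha\le\pi/4$. Let $\mathcal Z\subseteq\C^n$ be the solution set, and put $B_*=\prod_jB_j$.

If $z$ is a root of a polynomial, then $|z|$ times the modulus of the leading coefficient is at most the sum of the moduli of all the coefficients. Hence there is $\vartheta<1$ such that, on $\mathcal Z$ and for every $j$,
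\begin{equation}\label{eq:root}
|B_*(w)|\,\max\{1,|f_j(w_j)|\}\le\exp\bigl(C(1+\|w\|^\vartheta)\bigr).
\end{equation}

\emph{An auxiliary polynomial.} Let $\Omega_j$ be the closed unit disc with $\Sigma_j$ removed. It is compact, contains $0$, and has connected complement. Let $z_j^0$ be the point of modulus $\epsilon$ on the bisector of $\Sigma_j$. The function $z_j^0/(z_j^0-z_j)$ equals $1$ at $z_j=0$. Its modulus is at most $1/\sin\alpha$ on $\Omega_j$, and at most $\epsilon/(1-\epsilon)$ when $|z_j|=1$. For small $\epsilon$, the product of these $n$ functions therefore has modulus at most $1/8$ on
\[
\Xi=\Bigl\{z\in\prod_j\Omega_j:\ \max_j|z_j|=1\Bigr\}.
\]
Approximate each factor on $\Omega_j$ by Runge's theorem, and normalize at $0$. This gives a polynomial $q$ with $q(0)=1$ and $|q|\le1/4$ on $\Xi$. By compactness there is $\varrho>0$ with the following property:
\begin{equation}\label{eq:alt}
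\max_j|z_j|=1\ \text{ and }\ |q(z)|>\tfrac12
\quad\Longrightarrow\quad
z_j\in\Sigma_j\ \text{ and }\ |z_j|>\varrho\ \text{ for some }j .
\end{equation}

\emph{The maximum principle.} Fix $\vartheta<\vartheta'<1$. For large $r$ put
\[
\Phi_r(w)=B_*(w)\;q\bigl(r^{-1/d_1}w_1,\dots,r^{-1/d_n}w_n\bigr)^{\lceil r^{\vartheta'}\rceil}.
\]
Let $w\in\mathcal Z$ with $\|w\|=r$, and put $z_j=r^{-1/d_j}w_j$, so that $\max_j|z_j|=1$. If $|q(z)|\le1/2$, then \eqref{eq:root} gives
\[
\ln|\Phi_r(w)|\le Cr^\vartheta-r^{\vartheta'}\ln2 .
\]
Otherwise, \eqref{eq:alt} gives an index $j$ with $w_j\in\Sigma_j$ and $|w_j|^{d_j}>\varrho^{d_j}r$. The growth of $f_j$ and \eqref{eq:root} then give
\[
\ln|\Phi_r(w)|\le Cr^\vartheta-a'r+Cr^{\vartheta'},
\]
with $a'>0$ independent of $w$ and $r$. In both cases the bound tends to $-\infty$. So $\Phi_r\to0$ uniformly on $\mathcal Z\cap\{\|w\|=r\}$ as $r\to\infty$.

If $0$ were not isolated in $\mathcal Z$, it would lie on an irreducible component of positive dimension. The maximum principle on that component would give $B_*(0)=\Phi_r(0)\to0$. This contradicts $B_*(0)\ne0$.

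\section{Proof of Theorem~\ref{th:analytic}}\label{app:analytic}

The Fisher information matrix of $p(\cdot|v)$ at $v=0$ is diagonal. Its diagonal entries are positive because $A_j'\ne0$. Let $M$ be its inverse square root. Let $\Theta$ be uniform on the unit sphere $S^{n-1}$. For real $\epsilon$, and for a continuous function $\rho$ on the sphere that is close to $1$, let $\mu_{\epsilon,\rho}$ be the law of $\epsilon M\rho(\Theta)\Theta$.

The map $v\mapsto p(\cdot|v)$ is analytic, with values in the positive continuous functions on $\Yset$. Hence $i(\epsilon Mz;\mu_{\epsilon,\rho})$ is smooth in $(\epsilon,\rho,z)$, where $\rho$ carries the supremum norm. It vanishes to second order at $\epsilon=0$. The quotient
\[
\Psi(\epsilon,\rho,z)=\epsilon^{-2}\,i(\epsilon Mz;\mu_{\epsilon,\rho})
\]
therefore extends smoothly to $\epsilon=0$. The second-order expansion of the divergence gives
\[
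\Psi(0,\rho,z)=\tfrac12\bigl|z-\E[\rho(\Theta)\Theta]\bigr|^2 .
\]

Consider the following equation for $\rho$ in the Banach space $C(S^{n-1})$:
\begin{equation}\label{eq:ift}
\Psi\bigl(\epsilon,\rho,\rho(u)u\bigr)=\tfrac12\qquad\text{for all }u\in S^{n-1}.
\end{equation}
It holds at $(\epsilon,\rho)=(0,1)$. The derivative of its left-hand side with respect to $\rho$ at that point is the operator
\[
f\longmapsto f(u)-u\cdot\E[f(\Theta)\Theta].
\]
This operator multiplies linear functions by $1-1/n$, and it is the identity on their orthogonal complement. It is invertible because $n\ge2$. The implicit function theorem gives solutions $\rho_\epsilon$ of \eqref{eq:ift} with $\rho_\epsilon\to1$ as $\epsilon\to0$.

For small $\epsilon>0$, the real-analytic function $\Psi(\epsilon,\rho_\epsilon,\cdot)$ is close to $|z|^2/2$ in $C^2$ on $\{|z|\le2\}$. Hence
\[
\Omega=\{z:\ |z|\le2,\ \Psi(\epsilon,\rho_\epsilon,z)\le\tfrac12\}
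\]
is a strictly convex body with real-analytic boundary, and $0$ is an interior point. Each ray from $0$ meets $\partial\Omega$ exactly once. By \eqref{eq:ift}, $\partial\Omega=\{\rho_\epsilon(u)u:u\in S^{n-1}\}$.

Put $\Sset=\epsilon M\Omega$ and $\mu=\mu_{\epsilon,\rho_\epsilon}$. Then $\mu$ has no mass points and has support $\partial\Sset$. Moreover $i(\cdot\,;\mu)\le\epsilon^2/2$ on $\Sset$, with equality on $\partial\Sset$. By the last paragraph of Section~\ref{sec:exist}, $\mu$ is optimal. The uniqueness statement follows from Proposition~\ref{prop:uniq}.

\section{Quoted Theorems}\label{app:quoted}

Besides textbook theorems cited by name, the proofs use the following results.

\medskip
\noindent\emph{Lagrange multipliers} \cite[Ch.~8]{Lue}. Suppose that a concave functional is maximized over a convex set under finitely many affine inequality constraints, which can all be satisfied strictly. Then there are nonnegative multipliers such that every maximizer also maximizes the Lagrangian over the whole convex set.

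\medskip
\noindent\emph{Stratification} \cite[Sec.~2]{BM}. A compact semianalytic subset of $\R^k$ is a finite union of connected real-analytic submanifolds.

\medskip
\noindent\emph{Derivations} \cite[Ch.~VIII]{Lang}. Let $L\subseteq\M$ be fields of characteristic zero. Every derivation from $L$ into $\M$ extends to $\M$. An element of $\M$ is algebraic over $L$ if and only if it is killed by every derivation of $\M$ that vanishes on $L$.

\medskip
\noindent\emph{Rosenlicht's lemma} \cite[Prop.~4]{Ros}. Let $L\subseteq\M$ be fields of characteristic zero. Let $\kappa_1,\dots,\kappa_q\in L$ be linearly independent over $\mathbb Q$, and let $z_0,z_1,\dots,z_q\in\M$ with $z_1,\dots,z_q\ne0$. Suppose that
\[
\sum_{l=1}^q\kappa_l\,\frac{\delta z_l}{z_l}=\delta z_0
\]
for every derivation $\delta$ of $\M$ that vanishes on $L$. Then $z_0,\dots,z_q$ are algebraic over $L$.

\medskip
\noindent\emph{Analytic sets} \cite[Ch.~1]{Chirka}. If $q$ holomorphic functions vanish at a point of an $m$-dimensional complex manifold, their common zero set has dimension at least $m-q$ at that point. Let $\mathcal Z$ be an irreducible analytic subset of $\C^n$ of positive dimension that meets a bounded open polydisc. Then $\mathcal Z$ meets the boundary of the polydisc. The maximum modulus of an entire function over the part of $\mathcal Z$ in the closed polydisc is attained on that boundary.

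\begin{thebibliography}{99}

\bibitem{Smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Information and Control}, vol.~18, pp.~203--219, 1971.

\bibitem{ZPD} V.~Zambianchi, E.~Paolini, and D.~Dardari, ``Capacity achieving peak power limited probability measures: Sufficient conditions for finite discreteness,'' arXiv:1411.2364, 2014.

\bibitem{AFTS} I.~Abou-Faycal, M.~Trott, and S.~Shamai, ``The capacity of discrete-time memoryless Rayleigh-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~4, pp.~1290--1301, 2001.

\bibitem{Tch} A.~Tchamkerten, ``On the discreteness of capacity-achieving distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, pp.~2773--2778, 2004.

\bibitem{SBD} S.~Shamai and I.~Bar-David, ``The capacity of average and peak-power-limited quadrature Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~4, pp.~1060--1071, 1995.

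\bibitem{RC} B.~Rassouli and B.~Clerckx, ``On the capacity of vector Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, pp.~6884--6903, 2016.

\bibitem{CHK} T.~H. Chan, S.~Hranilovic, and F.~R. Kschischang, ``Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, pp.~2073--2088, 2005.

\bibitem{DGPS} A.~Dytso, M.~Goldenbaum, H.~V. Poor, and S.~Shamai, ``Amplitude constrained MIMO channels: Properties of optimal input distributions and bounds on the capacity,'' \emph{Entropy}, vol.~21, no.~2, 2019.

\bibitem{EMM} J.~Eisen, R.~R. Mazumdar, and P.~Mitran, ``Capacity-achieving input distributions of additive vector Gaussian noise channels: Even-moment constraints and unbounded or compact support,'' \emph{Entropy}, vol.~25, no.~8, 2023.

\bibitem{Wit} H.~S. Witsenhausen, ``Some aspects of convexity useful in information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~3, pp.~265--271, 1980.

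\bibitem{SDM} J.~Singh, O.~Dabeer, and U.~Madhow, ``Capacity of the discrete-time AWGN channel under output quantization,'' arXiv:0801.1185, 2008.

\bibitem{Khan} A.~Khan, ``The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power,'' arXiv:2612.27133, 2026.

\bibitem{Tel} E.~Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{European Trans. Telecommun.}, vol.~10, no.~6, pp.~585--595, 1999.

\bibitem{Ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, no.~2, pp.~252--268, 1971.

\bibitem{Wang} H.~Wang, ``On finite Gaussian mixtures: Finiteness of the number of modes and an application to NPMLE,'' arXiv:2608.16675, 2026.

\bibitem{Okuno} A.~Okuno, ``Unconditional finiteness of the number of critical points of Gaussian mixture densities,'' arXiv:2608.30334, 2026.

\bibitem{Ros} M.~Rosenlicht, ``On Liouville's theory of elementary functions,'' \emph{Pacific J. Math.}, vol.~65, no.~2, pp.~485--492, 1976.

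\bibitem{BCFN} D.~Bl\'azquez-Sanz, G.~Casale, J.~Freitag, and J.~Nagloo, ``A differential approach to Ax-Schanuel, I,'' arXiv:2102.03384, 2021.

\bibitem{HN} J.~Huang and T.-W. Ng, ``Ax-Schanuel type theorems on functional transcendence via Nevanlinna theory,'' arXiv:1909.01018, 2019.

\bibitem{Birch} M.~W. Birch, ``Maximum likelihood in three-way contingency tables,'' \emph{J. Roy. Statist. Soc. B}, vol.~25, pp.~220--233, 1963.

\bibitem{Wilkie} A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, no.~4, pp.~1051--1094, 1996.

\bibitem{Lue} D.~Luenberger, \emph{Optimization by Vector Space Methods}. New York: Wiley, 1969.

\bibitem{BM} E.~Bierstone and P.~D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, pp.~5--42, 1988.

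\bibitem{Lang} S.~Lang, \emph{Algebra}, 3rd~ed. New York: Springer, 2002.

\bibitem{Chirka} E.~M. Chirka, \emph{Complex Analytic Sets}. Dordrecht: Kluwer, 1989.

\end{thebibliography}

\end{document}
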